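# The Critical Baseline Gain for Relative Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative temporal-difference (RTD) learning subtracts from the temporal difference a multiple $\delta$ of an average of the current Q-function estimate. For a fixed policy and linear function approximation, Sakha, Kamalapurkar and Meyn showed that the steady-state average gives a stable mean flow for every $\delta$ and every discount factor. Their algorithm tracks this average with a second step-size. This paper determines how fast the tracking must be if stability is to survive changes of policy.

The ratio of the two step-sizes has an explicit critical value. For RTD(0) with features of norm at most one, it is $\sqrt{\delta/(2-\delta)}$ when $\delta\le1$ and $\delta$ otherwise. For every smaller ratio there is an example with two features in which the estimates diverge almost surely under a cycle of at most four policies, and with positive probability under $\varepsilon$-greedy policy iteration. This includes the ordinary empirical distribution, for every $\delta>0$. For every larger ratio the estimates are ultimately bounded under any $\varepsilon$-soft input, uniformly in the discount factor. For a fixed policy, the same critical value decides whether a constant step-size can be chosen without knowledge of the Markov chain.

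**Keywords:** reinforcement learning; temporal-difference learning; policy iteration; stochastic approximation.

## 1 Introduction

Let $\{X_n\}$ and $\{U_n\}$ be the state and input processes of a finite Markov decision process (MDP) with cost function $c$ and discount factor $\gamma$. Write $Z_n=(X_n,U_n)$. Approximate policy iteration estimates the Q-function of the current policy within a linear family $Q^\theta=\theta^\top\psi$, $\theta\in\mathbb R^d$, and then moves to a policy that is nearly greedy for the estimate. The estimation algorithm thus receives data from a policy that keeps changing.

We study the $\varpi$-relative TD($\lambda$) algorithm of [1]. With $\psi_n=\psi(Z_n)$, $c_n=c(Z_n)$ and $\zeta_0=\bar\psi_0=\psi_0$, it is

$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\mathcal D_{n+1}\zeta_n,
&\mathcal D_{n+1}&=c_n+(\gamma\psi_{n+1}-\psi_n-\delta\bar\psi_n)^\top\theta_n,\\
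\zeta_{n+1}&=\lambda\gamma\zeta_n+\psi_{n+1},
&\bar\psi_{n+1}&=\bar\psi_n+\beta_{n+1}(\psi_{n+1}-\bar\psi_n).
\end{aligned}\tag{1}
$$

Throughout, $\delta>0$, $0\le\lambda<1$, $0\le\gamma\le1$, and the basis is normalized so that $\|\psi(z)\|\le1$. Except in Theorem 2.3, the step-sizes are

$$
\alpha_n=\min(\alpha_0,n^{-\rho}),\qquad \beta_n=\min(1,\beta_0n^{-\rho'}),\qquad \tfrac12<\rho<1,\quad\tfrac12<\rho'\le1,\tag{2}
$$

with $\alpha_0,\beta_0>0$. The *gain ratio* is $b=\lim_n\beta_n/\alpha_n\in[0,\infty]$. The ordinary empirical distribution corresponds to $\beta_n=1/n$, for which $b=0$.

### 1.1 The joint mean flow

The *statistics* of a stationary policy are the steady-state means
$$A=\mathsf E[\zeta_n(\gamma\psi_{n+1}-\psi_n)^\top],\qquad \mu=\mathsf E[\psi_n].$$
For zero cost and finite $b$, the mean flow for $(\theta_n,\bar\psi_n)$ is

$$
\dot\vartheta=A\vartheta-\frac{\delta}{1-\lambda\gamma}\,\mu\,p^\top\vartheta,\qquad \dot p=b(\mu-p).\tag{3}
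$$

Theorem 2.4 of [1] shows that $A-\delta(1-\lambda\gamma)^{-1}\mu\mu^\top$ is Hurwitz for all $\delta$ and $\gamma$. Its hypotheses are that $\{Z_n\}$ is unichain and aperiodic, and that the steady-state covariance $\Sigma(0)$ of $\psi_n$ is positive definite. Since $p\to\mu$, the flow (3) is then stable for every $b>0$.

The gain ratio therefore looks immaterial, and in [1] the value $b=\infty$ is adopted as a convenience. The extension to policy iteration is left there for future work.

### 1.2 The critical ratio

For that extension the ratio matters, and the dividing value is

$$
b^*=\begin{cases}
\sqrt{\dfrac{\delta}{2(1-\lambda^2)-\delta(1+\lambda)^2}}, & \delta\le\dfrac{1-\lambda}{1+\lambda},\\[3mm]
\dfrac{\delta}{1-\lambda}, & \delta\ge\dfrac{1-\lambda}{1+\lambda}.
\end{cases}\tag{4}
$$

**Contributions.**

- For every $b<b^*$ we construct a finite MDP on which (1) diverges when the policy changes, although each policy used satisfies the hypotheses of [1].
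- For every $b>b^*$ the estimates are ultimately bounded, uniformly in $\gamma$, under any input that keeps exploring. The policy need not be continuous in $\theta$ or slowly varying, and no projection is used.
- For a fixed policy and constant step-sizes, $b^*$ is the threshold for the existence of a step-size that is safe for all chains. For $\gamma$ near one, the exact steady-state baseline admits no such step-size, while a rapidly tracked estimate of it does.

For example, RTD(0) with $\beta_n=\alpha_n$ is safe if $\delta<1$ and unsafe if $\delta>1$. For small $\delta$ the required ratio is of order $\sqrt\delta$, which is much larger than $\delta$.

**Literature.** Relative Q-learning originates in [2] for average cost and [3] for discounted cost. The closest work is [1], which treats a fixed policy and gives an instability criterion for baselines other than the steady-state distribution. Blaser, Wang and Zhang [4] prove convergence of tabular differential TD learning with a common step-size, requiring a small weight in the off-policy case. Antrobius and Zhang [5] give an unstable off-policy example with a larger weight. The instabilities in [1, 5] come from a mean flow matrix that is not Hurwitz. In our examples the updates are on-policy, and the matrix of every policy is negative definite.

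Without a baseline, negative definiteness of $A$ is due to Tsitsiklis and Van Roy [6]. Gordon [7] shows that SARSA converges to a bounded region when the policy is frozen during episodes. Lipschitz policies are treated in [8] and, with projection, in [9]. Meyn [10] proves boundedness of Q-learning under a suitably designed training policy. None of these results covers (1).

Several techniques are borrowed. Telescoping a quadratic potential along an arbitrary feature sequence follows Schapire and Warmuth [11]. Perturbed Lyapunov functions and averaging are standard in stochastic approximation [12]. It is classical that switching between stable linear systems can cause instability [13]. What is new is the threshold (4), the Lyapunov function that attains it, and the matching examples.

**Organization.** Section 2 states the results, Section 3 constructs the unstable cycles, and Section 4 concludes. The remaining proofs are in the appendix.

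## 2 Main Results

The following assumptions replace stationarity of the policy.

**(B0)** The chain $\{X_n\}$ is irreducible under uniformly random actions. The input is *$\varepsilon$-soft* for some $\varepsilon>0$: $\mathsf P\{U_n=u\mid Z_0,\dots,Z_{n-1},X_n\}\ge\varepsilon$ for all $n$ and $u$.

**(B1)** The vectors $\psi(z)$ span $\mathbb R^d$.

Assumption (B1) allows the function class to contain the constants, as it does for a tabular basis.

### 2.1 Divergence below the critical ratio

Given $h_1,\dots,h_K>0$, extended periodically, divide time into *epochs* $(n_{j-1},n_j]$. Here $n_0=0$, and $n_j$ is the first $n$ with $\sum_{n_{j-1}<k\le n}\alpha_k\ge h_j$. One stationary policy is used in each epoch.

- In *cyclic training*, policies $\phi_1,\dots,\phi_K$ are used in turn.
- In *policy iteration*, epoch $j$ uses the $\varepsilon$-greedy policy for $\theta_{n_{j-1}}$. This policy gives each action probability $\varepsilon$ and shares the remainder equally among the minimizers of $Q^\theta(x,\cdot)$.

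**Theorem 2.1 (Divergence).** *Suppose $0\le b<b^*$ and $\alpha_0<(1-\lambda)/(2+\delta)$. There are an MDP with zero cost and $K\le4$ actions, a basis with $d=2$, numbers $\varepsilon,h_1,\dots,h_K>0$ and $\gamma_0<1$, and $\varepsilon$-soft policies $\phi_1,\dots,\phi_K$ with the following properties. Assumptions (B0) and (B1) hold. Each $\phi_i$ makes $\{Z_n\}$ irreducible and aperiodic, with $\Sigma(0)>0$. For every $\gamma\in[\gamma_0,1]$ there is $\Gamma_\gamma>0$ such that, for Lebesgue-almost every $\theta_0$:*

(i) *Under cyclic training, $n^{-(1-\rho)}\log\|\theta_n\|\to\Gamma_\gamma$ almost surely.*

(ii) *Under policy iteration, the same limit holds with positive probability from at least one of the initial conditions $\pm\theta_0$.*

The Q-function of every policy is zero in these examples, so there is no approximation error and the target never moves.

### 2.2 Stability above the critical ratio

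**Theorem 2.2 (Stability).** *Suppose $b^*<b\le\infty$ and that (B0), (B1) hold. Then*
$$\limsup_n\|\theta_n\|\le R\quad\text{a.s.},\qquad \limsup_n\mathsf E\|\theta_n\|^2\le R^2,$$
*for a finite $R$ that does not depend on $\gamma\in[0,1]$, on $\theta_0$, or on the choice of $\varepsilon$-soft input.*

Convergence cannot be expected in this generality, since the policy need not settle.

### 2.3 A fixed policy with constant step-sizes

Now take $\alpha_n\equiv\alpha$, $\beta_n\equiv b\alpha$ and $c=0$. The recursion then also describes the difference of two runs of (1) on the same data, for any cost. In the next theorem, $b=0$ stands for the exact baseline $\bar\psi_n\equiv\mu$.

**Theorem 2.3 (Chain-independent step-sizes).**

(i) *If $b^*<b<\infty$, there are $a,C>0$, depending only on $(\lambda,\delta,b)$, such that $\sup_n\|\theta_n\|\le C\|\theta_0\|$ whenever $\alpha\le a(1-\gamma)$. This holds in every dimension and for every sequence $\{\psi_n\}$ in the unit ball.*

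(ii) *If $0\le b<b^*$, there are $a>0$ and $\gamma_0<1$ with the following property. For each $\alpha\in(0,a]$ there is a finite irreducible aperiodic chain, with $d=2$ and $\Sigma(0)>0$, on which $\|\theta_n\|$ almost surely grows geometrically, for every $\gamma\in[\gamma_0,1]$ and almost every $\theta_0$.*

### 2.4 A variant without a threshold

To simplify their sensitivity analysis, the authors of [1] introduce a variant of RTD(0) in which the baseline term is symmetric. With traces and a tracked baseline, it reads

$$
\theta_{n+1}=\theta_n+\alpha_{n+1}\Big\{\big[c_n+(\gamma\psi_{n+1}-\psi_n)^\top\theta_n\big]\zeta_n-\frac{\delta}{1-\lambda\gamma}\bar\psi_n\bar\psi_n^\top\theta_n\Big\}.\tag{5}
$$

For each fixed policy, (1) and (5) have the same limiting mean flow. They behave differently when the policy changes.

**Proposition 2.4.** *For the recursion (5), Theorem 2.2 holds for every $b\in[0,\infty]$.*

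## 3 Examples

This section constructs unstable switching patterns for (3). Write $\delta_\lambda=\delta/(1-\lambda)$. The next lemma is the reason the examples and the stability proof lead to the same constant.

**Lemma 3.1.** *For $b>0$ let $B=(1+\lambda)b$ and $q=\min(1,B)$. Then*
$$
\max_{|s|\le1}\Big[\frac{(s+q)^2}{2B}-s\Big]=q+\frac{1-q^2}{2B}=:G(b).\tag{6}
$$
*The function $\delta_\lambda G(b)-b$ is strictly decreasing and vanishes at $b^*$.*

**Proof.** If $B\le1$ the bracket is $(s^2+B^2)/(2B)$, and both sides equal $(1+B^2)/(2B)$. If $B\ge1$ the bracket is convex with endpoint values $1$ and $2/B-1$, and both sides equal $1$. So $G$ is nonincreasing. Solving $\delta_\lambda G(b)=b$ gives (4). ∎

### 3.1 Expanding cycles

A *word* is a periodic sequence $\{\psi_k:k\in\mathbb Z\}$ in the unit disc of $\mathbb R^2$. Its statistics $(A,\mu)$ are defined as in Section 1.1, with $\zeta_k=\sum_{j\ge0}(\lambda\gamma)^j\psi_{k-j}$ and with expectation replaced by the average over a period, denoted $\operatorname{av}$. At $\gamma=1$, a constant word has $A=0$.

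A *cycle* runs (3) with statistics $(A_i,\mu_i)$ for time $h_i$, for $i=1,\dots,K$ in turn. If $b>0$, take $p$ to be the unique periodic solution of its equation. If $b=0$, take $p\equiv\sum h_i\mu_i/\sum h_i$. Let $\Phi$ be the transition matrix for $\vartheta$ over one cycle.

Call the cycle *expanding* if two conditions hold:

- $\Phi$ has eigenvalues $\Lambda>1>|\Lambda'|$.
- The solution starting at a leading eigenvector has distinct unit directions $\xi_1,\dots,\xi_K$ at the starts of the $K$ epochs.

Both conditions are preserved by small changes in the statistics and in $\gamma$.

**Proposition 3.2.** *If $0\le b<b^*$, there is an expanding cycle at $\gamma=1$ made of $K\le4$ words, whose letters do not all lie on one line.*

The rest of this section proves the proposition, with $\gamma=1$. Superscripts denote coordinates, and $e_1,e_2$ is the standard basis.

**Lemma 3.3.** *Suppose $K-1$ words, run for given times, drive (3) from $(\vartheta,p)=(e_1,e_2)$ to a point with $\vartheta^1>1$. Suppose also that $e_1$ and the $K-1$ successive end values of $\vartheta$ have distinct directions. Then appending the constant word $e_2$, for a sufficiently long time $h_K$, gives an expanding cycle.*

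**Proof.** Let $\Psi$ be the transition matrix of the given $K-1$ epochs from $p=e_2$, so that $\Psi_{11}>1$. In the last epoch,
$$\dot\vartheta^1=0,\qquad \dot\vartheta^2=-\delta_\lambda(p^1\vartheta^1+p^2\vartheta^2).$$
At time $t$ into this epoch, $\|p-e_2\|\le2e^{-bt}$ if $b>0$, and $\|p-e_2\|=O(1/h_K)$ if $b=0$. Hence, as $h_K\to\infty$, the transition matrix of the last epoch tends to $e_1e_1^\top$, and the value of $p$ at the start of the cycle tends to $e_2$.

It follows that $\Phi\to e_1e_1^\top\Psi$. This matrix has eigenvalues $\Psi_{11}$ and $0$, with leading eigenvector $e_1$. The directions $\xi_i$ therefore converge to the given distinct directions. ∎

### 3.2 The case $b=0$

Here $p\equiv e_2$ in the hypothesis of Lemma 3.3. Let $a=(e_1-e_2)/\sqrt2$. The word alternating between $a$ and $-a$ has $\mu=0$ and $A=-2aa^\top/(1+\lambda)$. In time $\frac12(1+\lambda)\log2$ it moves $e_1$ to $(\frac34,\frac14)$.

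The constant word $-e_1$ gives $\dot\vartheta=\delta_\lambda\vartheta^2e_1$, and in time $5/\delta_\lambda$ it moves this point to $(2,\frac14)$. The three directions are distinct, so Lemma 3.3 applies. The letters $a,-a,e_2$ are not collinear. Each cycle roughly doubles the parameter.

### 3.3 The case $0<b<b^*$

Put $w=\delta_\lambda/b$ and $m=p^\top\vartheta$. By Lemma 3.1 there is a rational $q\in[0,1]$ with

$$
\Gamma:=w\Big[\delta_\lambda\Big(q+\frac{1-q^2}{2(1+\lambda)b}\Big)-b\Big]=\frac{w^2(1-q^2)}{2(1+\lambda)}+w(\delta_\lambda q-b)>0.\tag{7}
$$

**Two scalar sequences.** For periodic real sequences $f,f'$ write
$$[f,f']=\operatorname{av}\Big\{\Big(\sum_{j\ge0}\lambda^jf_{k-j}\Big)(f'_{k+1}-f'_k)\Big\}.$$
Let $s$ be a periodic sequence of signs with mean $-q$. Set $y_k=\sum_{j\ge0}\lambda^js_{k-j}$ and $\tilde y_k=y_k-\lambda y_{k+1}$. Then $\operatorname{av}\tilde y=-q$. Also $\operatorname{av}\tilde y^2=1$, because $\tilde y_k^2-s_{k+1}^2=(1-\lambda^2)(y_k^2-y_{k+1}^2)$.

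The sequence $g_k=w(\tilde y_k+q)/(1+\lambda)$ has mean zero. So $g_k=z_{k+1}-z_k$ for a periodic sequence $z$ of mean zero. Define $f_k=z_k-\lambda z_{k-1}$. Then $f$ has mean zero, $\sum_j\lambda^jf_{k-j}=z_k$, and $f_{k+1}-f_k=g_k-\lambda g_{k-1}$. Since $\operatorname{av}z_kg_{k-1}=-\operatorname{av}z_kg_k=\frac12\operatorname{av}g^2$,

$$
[f,f]=-\frac{1+\lambda}{2}\operatorname{av}g^2=-\frac{w^2(1-q^2)}{2(1+\lambda)},\qquad
[s,f]=\operatorname{av}g\tilde y=\frac{w(1-q^2)}{1+\lambda}.\tag{8}
$$

We apply three words starting from $(\vartheta,p)=(e_1,e_2)$. They involve two small parameters $t$ and $r$, and we let $r\downarrow0$ with $t$ fixed.

**First epoch.** Use the constant word $e_1$ for time $r/b$. At time $\tau$ we have $\vartheta^2=0$, $p=(1-e^{-b\tau},e^{-b\tau})$ and $\dot\vartheta^1=-\delta_\lambda p^1\vartheta^1$. At the end of the epoch,
$$\vartheta^1=1-\tfrac12wr^2+O(r^3),\qquad p^1=r+O(r^2),\qquad p^2=1+O(r).$$

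**Second epoch.** Use the word $(rf_k,(1-r)s_k)$ for time $t$. It lies in the unit disc for small $r$. Substitute $\vartheta=(1+r^2x_1,rx_2)$ and $p=(rx_3,x_4)$ in (3). The resulting vector field is polynomial in $(r,x)$. As $r\downarrow0$, the solution converges to that of

$$
\begin{aligned}
\dot x_1&=[f,f]+[f,s]x_2, & \dot x_3&=-bx_3,\\
\dot x_2&=[s,f]+[s,s]x_2+\delta_\lambda q\,\hat m,\qquad & \dot x_4&=-b(q+x_4),
\end{aligned}
$$

with $x(0)=(-w/2,0,1,1)$. Here $\hat m=x_3+x_2x_4$ is the limit of $m/r$. Consequently

$$
x_1(t)=-\tfrac w2+[f,f]\,t+O(t^2),\qquad \hat m(t)=1+([s,f]+\delta_\lambda q-b)\,t+O(t^2).\tag{9}
$$

Moreover $\dot x_2(0)=[s,f]+\delta_\lambda q>0$, so $x_2(t)>0$ for small $t$.

**Third epoch.** Use the constant word $-e_1$ for time $r/b$. Now $\dot\vartheta^2=0$, $\dot\vartheta^1=\delta_\lambda m$ and $\dot m=-b+O(r)$. So $\vartheta^1$ increases by $wr^2(\hat m(t)-\frac12)+o(r^2)$. By (7)–(9), its final value satisfies

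$$
\lim_{r\downarrow0}\frac{\vartheta^1-1}{r^2}=x_1(t)+w\big(\hat m(t)-\tfrac12\big)=\Gamma t+O(t^2).
$$

Fix $t$ and then $r$ small enough that $\vartheta^1>1$.

**Directions.** The slopes $\vartheta^2/\vartheta^1$ after the second and third epochs are positive. They differ, because the third epoch increases $\vartheta^1$ and leaves $\vartheta^2$ unchanged.

Now replace the letter $e_1$ of the first epoch by $(\cos\omega,\sin\omega)$, with $\omega>0$ small. That epoch displaces $\vartheta$ by a nonzero multiple of this letter, so the slope at its end becomes small and nonzero. All the other strict inequalities persist, and Lemma 3.3 applies. The first, third and fourth words supply three non-collinear letters. This proves Proposition 3.2. ∎

### 3.4 Discussion

For $\gamma=1$ and $b>0$, the flow (3) satisfies
$$\tfrac12\tfrac{d}{dt}\big(\|\vartheta\|^2+wm^2\big)=(\vartheta+wmp)^\top A\vartheta-\delta_\lambda m^2(1+wp^\top\mu).$$
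The first and third epochs exchange energy between $\|\vartheta\|^2$ and $wm^2$ with negligible loss. The second epoch creates energy, and the fourth restores the baseline.

For large $\delta$ one can take $q=1$, so the features in the second epoch simply point against the lagging baseline. For small $\delta$, the worst case also correlates the increments of the value estimate with the fluctuations of $p^\top\psi_k$. This accounts for the square root in (4).

## 4 Conclusions

The stability theory of [1] extends to arbitrary changes of an $\varepsilon$-soft policy, uniformly in the discount factor. For this extension the condition $\beta_n/\alpha_n\to\infty$ can be weakened to $b>b^*$, and $b^*$ cannot be replaced by a smaller number. When a slowly updated baseline is wanted, the symmetric recursion (5) is a safe replacement.

The boundary case $b=b^*$ is not decided here. The threshold is a worst case over bases and discount factors, and it may be smaller for a given $\gamma<1$ or for nonnegative features. The policy iteration example uses evaluation periods of prescribed, unequal lengths. We have not shown sharpness when the greedy policy is recomputed at every step.

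## A Appendices

### A.1 A pathwise Lyapunov inequality

Let $\ell=\lambda\gamma$ and $\zeta_{-1}=0$. Note that $\|\zeta_n\|\le1/(1-\lambda)$ and $\|\bar\psi_n\|\le1$. Define

$$
z_n^-=\zeta_{n-1}^\top\theta_n,\quad z_n=\zeta_n^\top\theta_n,\quad z_n^+=\zeta_{n+1}^\top\theta_n,\quad m_n=\bar\psi_n^\top\theta_n,\quad g_n=\gamma z_n^+-z_n,
$$

and $E_n=(z_n^-)^2+z_n^2+(z_n^+)^2+m_n^2+c_n^2$.

Fix a finite $b_\circ>b^*$. Consider a range of $n$ on which $\alpha_n$ is nonincreasing, $\beta_n\le1$, and $b_n=\beta_{n+1}/\alpha_{n+1}$ is nondecreasing and at least $b_\circ$. Put

$$
B=(1+\lambda)b_\circ,\qquad q=\min(1,B),\qquad w_n=\frac{\delta}{(1-\ell)b_n+q(1-\gamma)}.\tag{10}
$$

Then $w_n$ is nonincreasing, and

$$
w_n\le\frac{\delta}{(1-\ell)b_\circ},\qquad \frac{\delta b_\circ}{1+b_\circ}\le w_nb_n\le\delta_\lambda.\tag{11}
$$

Constants in this subsection depend only on $(\lambda,\delta,b_\circ)$.

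**Proposition A.1.** *There is a quantity $H_n$, determined by the data up to time $n$ and satisfying $|H_n|\le C\|\theta_n\|^2$, for which*
$$V_n=\|\theta_n\|^2+w_nm_n^2-2\alpha_{n+1}H_n$$
*obeys, along every sequence of features and costs,*

$$
V_{n+1}\le V_n-\kappa\alpha_{n+1}\big[g_n^2+m_n^2+(1-\gamma)z_n^2\big]+C\alpha_{n+1}|c_n|\,\|\theta_n\|+C\eta_nE_n.\tag{12}
$$

*Here $\kappa>0$ and $\eta_n=\alpha_{n+1}(\beta_{n+1}+w_n-w_{n+1})+\alpha_{n+1}-\alpha_{n+2}$.*

**Proof.** Drop the index $n$, and write $\alpha,\beta,\mathcal D$ for the values with index $n+1$. Set

$$
y=\zeta_n^\top\bar\psi_n,\quad y^+=\zeta_{n+1}^\top\bar\psi_n,\quad s=y^+-\ell y,\quad \tilde y=y-\ell y^+,\quad g^-=\gamma z-z^-,\quad v=z+wmy.
$$

Then $s=\psi_{n+1}^\top\bar\psi_n\in[-1,1]$. From (1),
$$\mathcal D=c+g-\ell g^--\delta m,\qquad m_{n+1}-m=\beta(z^+-\ell z-m)+\alpha\mathcal D\,(y+O(\beta)).$$
Using $\alpha\le\beta/b_\circ$, $w\beta\le\delta_\lambda\alpha$ and $w_{n+1}\le w$, we obtain

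$$
\|\theta_{n+1}\|^2+w_{n+1}m_{n+1}^2\le\|\theta_n\|^2+wm^2+2\alpha(cv+F)+C\alpha\beta E,\tag{13}
$$

where
$$F=(g-\ell g^-)v-\delta mz-\delta wm^2y+wb_nm(z^+-\ell z-m).$$

For a function $f$ of $(z^-,z,y)$, let $\nabla[f]=f(z,z^+,y^+)-f(z^-,z,y)$, with $m,w,b_n$ held fixed. The following identities are verified by expansion:

$$
\begin{aligned}
(g-\ell g^-)v&=g(z-\ell z^+)+wmg\tilde y+\ell\nabla[g^-v],\\
g(z-\ell z^+)&=-\tfrac{1+\lambda}2g^2-\tfrac{(1-\lambda)(1-\gamma^2)}2z^2+\tfrac{(1-\lambda)\gamma^2}2\nabla[z^2],\\
0&=g+(1-\gamma)z-\gamma\nabla[z],\\
z^+-\ell z&=(1-\ell)z+\nabla[z],\\
(1-\ell)y&=s-\nabla[y],\\
(\tilde y+q)^2&=(s+q)^2-\nabla\big[(1-\ell^2)y^2+2q(1+\ell)y\big].
\end{aligned}\tag{14}
$$

Substitute the first, second, fourth and fifth into $F$, and add $wmq$ times the third. Outside the $\nabla$ terms, the coefficient of $mz$ is $-\delta+wb_n(1-\ell)+wq(1-\gamma)$. This is zero by (10).

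For $0<\nu<1$, completing the square gives
$$-\tfrac{1+\lambda}2g^2+wmg(\tilde y+q)\le-\tfrac{\nu(1+\lambda)}2g^2+\frac{w^2m^2(\tilde y+q)^2}{2(1+\lambda)(1-\nu)}.$$
Apply the last identity of (14), and then the first bound of (11). The result is

$$
F\le\nabla[H]-\tfrac{\nu(1+\lambda)}2g^2-\tfrac{(1-\lambda)(1-\gamma^2)}2z^2-wm^2\Big\{b_n-\frac\delta{1-\ell}\Big[\frac{(s+q)^2}{2B(1-\nu)}-s\Big]\Big\},\tag{15}
$$

where

$$
H=\ell g^-v+\tfrac{(1-\lambda)\gamma^2}2z^2+w(b_n-q\gamma)mz+\frac{\delta wm^2y}{1-\ell}-\frac{w^2m^2\big[(1-\ell^2)y^2+2q(1+\ell)y\big]}{2(1+\lambda)(1-\nu)}.
$$

Lemma 3.1 gives $\delta_\lambda G(b_\circ)<b_\circ$. Choose $\nu$ so small that $\delta_\lambda$ times the maximum, over $|s|\le1$, of the square bracket in (15) is at most $(1-\nu)b_\circ$. This maximum is positive and $\ell\le\lambda$, so the expression in braces is at least $\nu b_n$. By (11), for some $\kappa>0$,

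$$
F\le\nabla[H]-\tfrac\kappa2\big[g^2+m^2+(1-\gamma)z^2\big].\tag{16}
$$

Let $H_n$ be the value of $H$ at time $n$. It is a quadratic form in $(z^-,z,m)$, whose coefficients are polynomials in the bounded quantities $y$, $w$ and $wb_n$. By (10), $w_nb_n$ is an affine function of $w_n$.

The triple $(z^-_{n+1},z_{n+1},m_{n+1})$ differs from $(z,z^+,m)$ by $O(\beta\sqrt E)$, and $y_{n+1}=y^++O(\beta)$. Hence
$$\nabla[H]=H_{n+1}-H_n+O\big((\beta+w_n-w_{n+1})E\big),\qquad |H_{n+1}|\le CE.$$
Combining this with (13) and (16) gives (12). ∎

Once $\alpha_{n+1}$ is small, we also have

$$
\tfrac12\|\theta_n\|^2\le V_n\le C\|\theta_n\|^2.\tag{17}
$$

### A.2 Proofs of Theorem 2.2 and Proposition 2.4

Take a finite $b_\circ\in(b^*,b]$. By (2), Proposition A.1 applies for all large $n$, with $w_n-w_{n+1}=O(1/n)$ and $\eta_n=o(\alpha_n)$. Constants may now depend on the MDP, the basis, $\varepsilon$ and the step-sizes. They do not depend on $\gamma$, $\theta_0$ or the input. Let $\mathcal F_n=\sigma(Z_0,\dots,Z_n)$.

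**Excitation.** By (B0) there are $L$ and $p_0>0$ such that, given $\mathcal F_n$, the sequence $Z_{n+1},\dots,Z_{n+L-1}$ visits every state-action pair with probability at least $p_0$. Put $\hat z_k=\zeta_k^\top\theta_n$, $\hat g_k=\gamma\hat z_{k+1}-\hat z_k$, and
$$S=m_n^2+\sum_{k=n}^{n+L-1}\big[\hat g_k^2+(1-\gamma)\hat z_k^2\big].$$
For $n\le k\le n+L-2$ we have $|\hat z_{k+1}-\hat z_k|=|\hat g_k+(1-\gamma)\hat z_{k+1}|\le2\sqrt S$. Also $Q^{\theta_n}(Z_k)=\hat z_k-\ell\hat z_{k-1}$. On the event that all pairs are visited, it follows that
$$\max Q^{\theta_n}-\min Q^{\theta_n}\le4L\sqrt S.$$
The number $m_n$ is a convex combination of values of $Q^{\theta_n}$, so $\max|Q^{\theta_n}|\le(4L+1)\sqrt S$. By (B1), $S\ge\kappa'\|\theta_n\|^2$ on this event, for some $\kappa'>0$.

**Drift.** Replacing $\hat z_k,\hat g_k$ by $z_k,g_k$ changes $S$ by $O(\alpha_n)(1+\|\theta_n\|^2)$. Sum (12) over $L$ steps and use (17). This gives $a,R_0>0$ such that, for all large $n$,
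$$\mathsf E[V_{n+L}-V_n\mid\mathcal F_n]\le-a\alpha_n(V_n-R_0).$$
The definition of $V_n$, together with $w_n\beta_{n+1}\le\delta_\lambda\alpha_{n+1}$, also gives $|V_{n+L}-V_n|\le C\alpha_n(1+V_n)$.

Let $W_j=(V_{jL}-R_0)_+^2$. The inequality $(x+\Delta)_+^2\le x_+^2+2x_+\Delta+\Delta^2$ yields, for large $j$,
$$\mathsf E[W_{j+1}\mid\mathcal F_{jL}]\le(1-a\alpha_{jL})W_j+C\alpha_{jL}^2.$$
Thus $\mathsf EW_j\to0$. Moreover $W_j+C\sum_{i\ge j}\alpha_{iL}^2$ is eventually a nonnegative supermartingale, so $W_j\to0$ almost surely. Between multiples of $L$, the estimate changes by $O(\alpha_n)(1+\|\theta_n\|)$. Theorem 2.2 follows from (17), with $R^2=2R_0$. ∎

For the recursion (5), the increment of $\|\theta_n\|^2$ is
$$2\alpha\Big[cz+(g-\ell g^-)z-\frac{\delta m^2}{1-\ell}\Big]+O(\alpha^2E).$$
The first two identities of (14), with $w=0$, give (12) with
$$w_n=0,\qquad H=\ell g^-z+\tfrac12(1-\lambda)\gamma^2z^2,\qquad \eta_n=\alpha_{n+1}^2+\alpha_{n+1}-\alpha_{n+2}.$$
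No condition on the gain ratio is used. The preceding argument then proves Proposition 2.4. ∎

### A.3 Averaging and growth

The next two lemmas are standard, and short proofs are included. Let $c=0$, and put
$$Y_k=\big(\psi_k,\ \zeta_{k-1},\ \zeta_{k-1}(\gamma\psi_k-\psi_{k-1})^\top\big),\qquad \bar Y=\big(\mu,\ \mu/(1-\ell),\ A\big).$$

**Lemma A.2.** *Let $0\le b<\infty$ and $\sigma\le1$. Suppose that, throughout an epoch $(n,n']$ of length $h$,*
$$\alpha_k\le\sigma,\qquad|\beta_k/\alpha_k-b|\le\sigma,\qquad\Big\|\sum_{i=n+1}^k\alpha_i(Y_i-\bar Y)\Big\|\le\sigma.$$
*Solve (3) on $[0,h]$ with $p(0)=\bar\psi_n$. Then $\bar\psi_{n'}$ is within $C\sigma$ of $p(h)$, and the matrix taking $\theta_n$ to $\theta_{n'}$ is within $C\sigma$ of the transition matrix for $\vartheta$. The constant depends only on $(h,b,\lambda,\delta)$.*

**Proof.** Let $x_k$ consist of the matrix taking $\theta_n$ to $\theta_k$, together with $\bar\psi_k$. On the epoch it is bounded and has increments $O(\alpha_k)$. It satisfies $x_k=x_{k-1}+\alpha_kJ(x_{k-1},Y_k)+O(\sigma\alpha_k)$, where
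$$J\big((\Psi,p),(\psi,\zeta,M)\big)=\big((M-\delta\zeta p^\top)\Psi,\ b(\psi-p)\big).$$
The map $J$ is smooth in $x$ and affine in $Y$. By summation by parts, replacing $Y_k$ by $\bar Y$ changes its weighted partial sums by $O(\sigma)$. What remains is the Euler scheme for (3), and Gronwall's inequality finishes the proof. ∎

The second lemma is of Poincaré–Perron type.

**Lemma A.3.** *Let the $2\times2$ matrix $\Phi$ have eigenvalues $\Lambda>1>|\Lambda'|$ and leading unit eigenvector $\xi$. There is $\sigma>0$ with the following property. If the matrices $\Phi_j$ are invertible and $\limsup_j\|\Phi_j-\Phi\|<\sigma$, then the solution of $x_{j+1}=\Phi_jx_j$ grows geometrically for all $x_0$ outside a proper subspace. If $\Phi_j\to\Phi$, these solutions satisfy $\|x_{j+1}\|/\|x_j\|\to\Lambda$, and $x_j/\|x_j\|$ converges to $\xi$ or $-\xi$.*

**Proof.** Use eigencoordinates $x=(u,v)$ and the maximum norm. Take $\sigma$ with $|\Lambda'|+\sigma<1<\Lambda-\sigma$, and consider only $j$ large enough that $\|\Phi_j-\Phi\|\le\sigma$.

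The cone $|v|\le|u|$ is then invariant. Inside it, $u_j$ keeps its sign and grows by a factor of at least $\Lambda-\sigma$. A solution that never enters the cone satisfies $|v_{j+1}|\le(|\Lambda'|+\sigma)|v_j|$, and so tends to zero. The initial conditions of solutions tending to zero form a subspace, which is proper by invertibility.

Inside the cone, $|v_{j+1}/u_{j+1}|\le|\Lambda'|\,|v_j/u_j|+\|\Phi_j-\Phi\|$. This gives the last assertion. ∎

### A.4 Proof of Theorem 2.1

**The MDP.** Take the words, lengths $h_i$ and directions $\xi_i$ from Proposition 3.2. The state space consists of a hub $o$ and $K$ corridors, with $N+i$ states in corridor $i$. Action $i$ at the hub leads into corridor $i$. Within a corridor every action moves one step forward, and the last state returns to the hub.

The feature at the $k$th state of corridor $i$ is the $k$th letter of word $i$, whatever the action. At the hub, $\psi(o,i)=-\xi_i$.

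At the hub, policy $\phi_i$ chooses action $i$ with probability $1-(K-1)\varepsilon$ and each other action with probability $\varepsilon$. Elsewhere it is uniform. It is the $\varepsilon$-greedy policy for $\theta$ whenever

$$
\xi_i^\top\theta>\xi_j^\top\theta\quad\text{for all }j\ne i.\tag{18}
$$

Under $\phi_i$ the chain is irreducible. It is aperiodic, because return times $N+2$ and $N+3$ both occur. For large $N$ the features are not collinear, which gives $\Sigma(0)>0$ and (B1).

Let $N\to\infty$ and $\varepsilon\to0$. In steady state under $\phi_i$, a time window of fixed length lies inside corridor $i$ with probability tending to one. Its position modulo the period of the word becomes uniform. The trace has a geometric tail, so the statistics of $\phi_i$ converge to those of word $i$ as $(N,\varepsilon,\gamma)\to(\infty,0,1)$.

We may therefore fix $N$, $\varepsilon$ and $\gamma_0$ so that, for all $\gamma\in[\gamma_0,1]$, the cycle of policies is expanding and its directions $\xi_i'$ satisfy (18). From now on, $\Phi$ and $\Lambda$ refer to this cycle. Let $T=\sum_ih_i$.

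**Noise.** Consider cyclic training and an epoch $(n,n']$. Compute conditional expectations as if its policy were continued forever. Geometric ergodicity and the geometric tail of the trace give
$$\|\mathsf E[Y_k\mid\mathcal F_j]-\bar Y\|\le C\varrho^{k-j},\qquad k\ge j\ge n,$$
for some $\varrho<1$. Hence $\hat Y_j=\sum_{k>j}(\mathsf E[Y_k\mid\mathcal F_j]-\bar Y)$ is bounded, and $Y_k-\bar Y+\hat Y_k-\hat Y_{k-1}$ is a bounded martingale difference sequence. Summation by parts and Doob's inequality give
$$\mathsf E\max_{n<k\le n'}\Big\|\sum_{i=n+1}^k\alpha_i(Y_i-\bar Y)\Big\|^2\le C\sum_{k=n+1}^{n'}\alpha_k^2.$$
The right side is summable over epochs. So Lemma A.2 applies almost surely to all late epochs, with $\sigma\to0$.

**The baseline.** Suppose $b>0$. Over one cycle, the distance of $\bar\psi_n$ from the periodic solution is multiplied by $e^{-bT}$, up to an error $o(1)$. It therefore tends to zero.

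Suppose $b=0$. A cycle starting at time $n$ has $O(n^\rho)$ steps. So $\beta_k=r_j\alpha_k(1+o(1))$ on cycle $j$, where $r_j\to0$ and $\sum r_j=\infty$. The increment of $\bar\psi$ over that cycle is $r_jT(p-\bar\psi+o(1))$, with $p=\sum h_i\mu_i/T$. Hence $\bar\psi_n\to p$.

**Proof of (i).** In both cases, the transition matrix of each epoch converges almost surely to its counterpart for the flow. In particular, the matrix $\Phi_j$ of the $j$th cycle converges to $\Phi$. Each step of the recursion is invertible, because $\alpha_0(2+\delta)/(1-\lambda)<1$.

The data do not depend on $\theta_0$. By Fubini's theorem, the conclusion of Lemma A.3 holds almost surely for almost every $\theta_0$. The norm changes by a bounded factor within a cycle, and the number of cycles up to time $n$ is asymptotic to $n^{1-\rho}/((1-\rho)T)$. This proves (i), with
$$\Gamma_\gamma=\frac{\log\Lambda}{(1-\rho)T}.$$

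**Proof of (ii).** Take $\theta_0$ as in (i). Under cyclic training, the direction of the estimate at the starts of cycles converges to $\xi_1'$ or $-\xi_1'$. Negating $\theta_0$ negates the whole sequence, so for one of $\pm\theta_0$ the limit is $\xi_1'$ with positive probability. On that event, (18) shows that the scheduled policy is the $\varepsilon$-greedy policy in every late epoch.

There are thus an index $j$ and a path $(Z_0,\dots,Z_{n_j})$ given which the following event has positive probability: the limit in (i) holds, and the scheduled and $\varepsilon$-greedy policies agree in every later epoch.

This finite path also has positive probability under policy iteration, since all policies are $\varepsilon$-soft. Given the path, couple the two training rules so that they coincide until their policies first differ. On the event above they never differ, which proves (ii). ∎

### A.5 Proof of Theorem 2.3

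(i) Apply Proposition A.1 with $b_\circ=b$, so that $\eta_n=b\alpha^2$. We have $z_0^-=0$, and
$$z_k^+=z_{k+1}+O(\alpha\sqrt{E_k}),\qquad z_{k+1}^-=z_k+O(\alpha\sqrt{E_k}).$$
For small $\alpha$ these imply $\sum_{k<n}E_k\le C\sum_{k<n}(z_k^2+m_k^2)+Cz_n^2$. Summing (12) gives
$$V_n\le V_0-\alpha\big[\kappa(1-\gamma)-C\alpha\big]\sum_{k<n}(z_k^2+m_k^2)+C\alpha^2\|\theta_n\|^2.$$
If $a$ is small and $\alpha\le a(1-\gamma)$, the bracket is nonnegative. The claim follows from (17).

(ii) Take the cycle of Proposition 3.2, with matrix $\Phi$, and let $\sigma$ be given by Lemma A.3. Build a chain that passes deterministically through $\lceil h_i/\alpha\rceil$ states carrying successive letters of word $i$, for $i=1,\dots,K$ in turn. Before starting again, it visits one additional state with feature $e_2$ with probability $1/2$. The chain is irreducible and aperiodic, and $\Sigma(0)>0$ for small $\alpha$.

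The words are periodic and the trace forgets geometrically. So, on every path, Lemma A.2 applies to each epoch with tolerance $O(\alpha)$, using the statistics of the word at discount factor $\gamma$. The additional step contributes $O(\alpha)$.

If $b>0$, contraction by $e^{-bT}$ brings the baseline at the starts of cycles to within $O(\alpha)$ of the periodic solution. If $b=0$, the exact steady-state mean is within $O(\alpha)$ of $\sum h_i\mu_i/T$. In both cases,
$$\limsup_j\|\Phi_j-\Phi\|\le C(\alpha+1-\gamma).$$
Choose $a$ and $\gamma_0$ so that the right side is less than $\sigma$ and each step is invertible. Lemma A.3 and Fubini's theorem give the result. ∎
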